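# Learning Plackett–Luce Mixtures in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Plackett–Luce (PL) models are the standard description of rankings from a heterogeneous population. Existing learning guarantees for them concern very few components, or require the components to be separated or otherwise nondegenerate. We show that on the usual parameter space of bounded utilities, no such restriction is needed. Every mixture of $k$ PL models on $n$ items, with utilities in $[-B,B]$, can be learned to total variation distance $\varepsilon$ in time $(nk/\varepsilon)^{C_B}$, where the exponent depends only on $B$. The result extends to continuous populations. In particular, random-coefficient logit rankings of any fixed latent dimension are learnable in polynomial time, even when both the item features and the distribution of tastes are unknown. Along the way, we locate every component of non-negligible weight to within Euclidean distance of order $\sqrt{\log(nk/\varepsilon)}$. A running time that was also polynomial in $B$ would solve the sparse noisy parity problem.

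## 1 Introduction

A collection of rankings rarely comes from a single kind of person. Electorates contain blocs, markets contain segments, and a useful model of their rankings must have room for many modes. The Plackett–Luce model [2, 3] has only one, but it is easy to estimate, and its risk is well understood when the utilities are bounded [1, 4].

The natural remedy is to mix several PL models [5]. Such mixtures are very expressive: as the number of components and the utility bound grow, mixed logit models approximate any random utility model [6]. Their likelihood, however, is not concave, and their parameters need not be identifiable [8]. Seshadri, Ragain and Ugander [1] single out the search for ranking models that are both rich and efficiently learnable as a central problem of the field. They regard mixtures as difficult to learn, and introduce the contextual repeated selection model as a tractable alternative.

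In this work we show that the mixtures themselves are learnable in polynomial time. We use the same bound on the utilities as the theory of a single PL model, and we assume nothing else. Components may be arbitrarily close or linearly dependent, and their weights may be arbitrarily small. The running time is polynomial *jointly* in the number of items, the number of components and the inverse accuracy (Theorem 3). To our knowledge, no earlier algorithm for PL mixtures was polynomial in $k$ without a separation or nondegeneracy assumption.

The analogous problem for spherical Gaussians was settled only recently [17]. That solution splits each observation into two views that are independent given the component. No fixed transformation does this for rankings, as we explain in Section 3. Our first tool is a substitute. We use two items as clocks for the others, calibrate these clocks from the data, and obtain two views with a small positive dependence. Our second tool is a list-decoding theorem that needs only this weaker structure (Theorem 1). Our third tool converts what the views reveal into a polynomial-size basis for the square root of the likelihood. A concave program then fits the distribution.

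**Other related work.** Zhao, Piech and Xia [8] study the identifiability of PL mixtures and give a consistent estimator for two components. Chierichetti, Kumar and Tomkins [9] learn uniform mixtures of two multinomial logits. For more components, Oh and Shah [7] impose rank and incoherence conditions, and Nguyen and Zhang [10] analyze a random model whose components are separated. Mixtures of a constant number of Mallows models are learnable [11]. The algorithms of [12, 13] for mixtures of product distributions need no separation, but have a power of $k$ in the exponent.

Several of our ingredients come from work on other latent variable models. Covering the components and then expanding locally is the strategy of [14, 17]. Sequential compression of exponentially large moment tensors was developed in [15, 16]. We compress one item at a time, as in tensor trains [21] and matrix product state tomography [22]. Cao, Qi and Wang [18] alternate randomized improvement with pruning for mixtures of regressions, and our pruning rule follows [20]. The last step, which approximates square roots of likelihood ratios and fits a positive semidefinite matrix by maximum likelihood, is the method of Chen and Kalavasis [19].

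## 2 Rankings from clocks

We begin with the model and with the continuous-time description of it that we use throughout.

**Rankings.** A ranking is a bijection $\sigma:[n]\to[n]$, where $n\ge2$ and $\sigma(i)$ is the position of item $i$. The PL model with utilities $\theta\in\mathbb R^n$ is
$$
\mathrm{PL}(\theta)(\sigma)=\prod_{i=1}^n\frac{e^{\theta_i}}{\sum_{j:\sigma(j)\ge\sigma(i)}e^{\theta_j}}.
$$
We fix $B\ge1$ and take $\theta\in\Theta_B=[-B,B]^n$.

**Clocks.** Put $b=e^{-2B}$ and $\lambda_i=e^{\theta_i-B}\in[b,1]$. Let $T_1,\dots,T_n$ be independent exponential variables with rates $\lambda_1,\dots,\lambda_n$. Sorting the items by increasing $T_i$ gives a draw from $\mathrm{PL}(\theta)$. The learner sees the order but not the times. We write $q_\theta(t)=(e^{-\lambda_it})_{i\le n}$ for the vector of survival probabilities. It satisfies
$$
\|q_\theta(t)-q_{\theta'}(t')\|_\infty\le\|\theta-\theta'\|_\infty+|t-t'|. \tag{1}
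$$

### 2.1 Beyond one population: mixtures

Let $\mathcal M(B,k)$ consist of the distributions
$$
P=\int\mathrm{PL}(\theta)\,dG(\theta),
$$
where the probability measure $G$ is concentrated on at most $k$ disjoint Borel subsets of $\Theta_B$, each of $\ell_\infty$-diameter at most $1/n$. We call these subsets *cells*, and their $G$-measures *weights*. An ordinary mixture of $k$ PL models is the case in which every cell is a point.

The learner knows $n,k,B$ and receives independent full rankings from $P$. We count operations on real numbers, including elementary functions and uniform random draws, and we treat symmetric eigendecomposition as a polynomial-time operation. Every bound on time also bounds the number of rankings. The symbol $C_B$ denotes a constant that depends only on $B$ and may change from line to line.

## 3 Guarantees for locating the components

Our first goal is a short list containing a point near every component. For an arbitrary mixture of product distributions, components can hide behind a parity, which gives statistical query lower bounds [13]. A second view of each observation prevents this, because products across the two views estimate squares, and squares cannot cancel. We first show how little is needed from the two views, and then extract such views from rankings. All proofs are in the Appendix.

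**Paired sources.** Let $p_\mu$ be the product distribution on $\{\pm1\}^m$ with mean $\mu$, regarded as a column vector. Consider a randomized procedure that returns either nothing or a pair $U,U'\in\{\pm1\}^m$. Let $K(u,u')$ be the probability that it returns $(u,u')$.

For an integer $L\ge\max\{2,\log m\}$, we call the procedure an *$(L,\zeta)$-source* if $K=K_0+K_1$ for entrywise nonnegative matrices with the following properties.

- The entries of $K_1$ sum to at most $\zeta$.
- The matrix $K_0$ is symmetric and positive semidefinite.
- Some positive diagonal matrix $D$ of trace one satisfies $\|D^{-1/2}K_0D^{-1/2}\|_F\le e^L$.

A vector $\mu\in[-\frac13,\frac13]^m$ is a *target* of the source if $K_0\succeq e^{-L}p_\mu p_\mu^T$. The learner knows $L$, but not $K_0$ or $D$.

**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following guarantee. Given independent calls to an $(L,\zeta)$-source with $\zeta\le e^{-1000L}$, it runs in time $e^{CL}$ and returns at most $2e^L$ vectors. For each target $\mu$, with probability at least $1-e^{-3L}$, one of them is within Euclidean distance $C\sqrt L$ of $\mu$.*

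The theorem does not require conditional independence or low rank. Positive semidefiniteness lets us truncate a statistic in each view separately and still have no cancellation. The Frobenius bound then limits the number of directions in which the statistic can correlate across the views. For this reason, light and distant components need no special treatment.

**Plackett–Luce.** Exact views are unavailable for rankings. Suppose a fixed randomized map turned $\sigma$ into views $U,U'$ that were i.i.d. under every $\mathrm{PL}(\theta)$. The average of $\mathrm{PL}(\theta)$ over all relabelings of the items is $\mathrm{PL}(0)$. So for any bounded $f$, the averages of $\mathbb E_\theta f(U)$ and of its square would be $\mathbb E_0f(U)$ and its square. This forces $\mathbb E_\theta f(U)=\mathbb E_0f(U)$, and the views would carry no information.

Our construction therefore depends on the data. Choose two *anchor* items, with unobserved times $t$ and $t'$. Given these times, item $i$ follows the first anchor with probability $e^{-\lambda_it}$ and the second with probability $e^{-\lambda_it'}$. When $t'=2t$, the second probability is the square of the first, which is exactly what two independent views require.

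A preliminary, coarse use of Theorem 1 lets us test whether $t'=2t$ to accuracy about $n^{-1/2}$. We then add a positive correlation of that size in each coordinate. This is large enough to make $K_0$ positive semidefinite and small enough to keep its normalized Frobenius norm polynomial (Lemma 1). A second use of Theorem 1 gives the following result.

**Theorem 2.** *Let $P\in\mathcal M(B,k)$ and $0<w\le\frac12$. In time $(nk/w)^{C_B}$ one can compute a list of utility vectors such that, with probability at least $1-w$, every $\theta$ in every cell of weight at least $w$ satisfies*
$$
\min_{\hat\theta\text{ in the list}}\|\hat\theta-\theta\|_2^2\le C_B\log(nk/w).
$$

The squared diameter of $\Theta_B$ is of order $n$, so the error is small on the scale of the parameter space. The list may contain spurious vectors. Some are unavoidable, since the theorem applies to every representation of $P$, and $P$ may have many.

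## 4 Learning guarantees for Plackett–Luce mixtures

Theorem 2 puts each substantial component at logarithmic squared distance from a known reference model. The square root of their likelihood ratio is then close to a polynomial of logarithmic degree in the clock times. There are quasi-polynomially many monomials of that degree. We use the paired source once more to replace them with polynomially many features (Lemmas 2 and 4), which yields our main result.

**Theorem 3.** *For every $B$ there is an algorithm with the following guarantee. Given $0<\varepsilon\le\frac12$ and independent rankings from any $P\in\mathcal M(B,k)$, it runs in time $(nk/\varepsilon)^{C_B}$ and returns a distribution $\hat P$ such that*
$$
\mathbb P\big[d_{\mathrm{TV}}(\hat P,P)\le\varepsilon\big]\ge1-\varepsilon.
$$
*On the same event, $\hat P$ can be sampled in expected time $(nk/\varepsilon)^{C_B}$. Its probabilities can be evaluated in that time, up to a common factor in $[1-\varepsilon,1+\varepsilon]$.*

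Because the dependence on $k$ is polynomial, we can afford to divide a continuous population into many cells. In a random-coefficient logit model, a person with taste $z\in\mathbb R^r$ has utility $\theta_i=x_i^Tz$ for the item with features $x_i$.

**Corollary 1.** *Suppose that the features $x_1,\dots,x_n\in\mathbb R^r$ and the distribution of $z$ are unknown and arbitrary, subject to $|x_i^Tz|\le B$ for all $i$ almost surely. Then the ranking distribution can be learned as in Theorem 3 in time $(n^r/\varepsilon)^{C_B}$.*

The bound on the utilities has a computational role. The next statement adapts a familiar connection between product mixtures and parities [12, 13].

**Proposition 1.** *Suppose that the guarantee of Theorem 3 could be achieved in time polynomial in $n,k,1/\varepsilon$ and $B$. Then any nonempty $S\subseteq[m]$ with $|S|\le\log_2m$ could be recovered in time polynomial in $m$ from samples of*
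$$
D_S(z)=2^{-m}\Big(1+\tfrac12\prod_{i\in S}z_i\Big),\qquad z\in\{\pm1\}^m.
$$

This is the sparse noisy parity problem, for which the known algorithms take time $m^{\Omega(|S|)}$ [24]. The proposition does not exclude a running time of the form $f(B)(nk/\varepsilon)^{O(1)}$.

## 5 Conclusion

With bounded utilities, an arbitrary population of Plackett–Luce rankers can be learned in polynomial time, however its components overlap. This is a statement about computational complexity. Our exponent $C_B$ is enormous, and we do not propose the algorithm for practical use. The algorithm also needs full rankings, and its output need not be a PL mixture. Removing these two limitations, and making the exponent independent of $B$, remain open.

---

# Supplemental material

Appendix A proves the results of the main text. It relies on four lemmas, which are stated and proved in Appendix B. The logical order is Lemma 2, Lemma 3, Theorem 1, Lemma 1, Theorem 2, Lemma 4 and Theorem 3.

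## A Main proofs

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For $z\in\mathbb R^m$, let
$$
v(z)=\bigotimes_{i=1}^m(1,z_i)\in\mathbb R^{2^m}.
$$
Its coordinates are $v(z)_S=\prod_{i\in S}z_i$ for $S\subseteq[m]$, and $\|v(z)\|^2\le e^{\|z\|^2}$. Let $e_S$ be the coordinate vectors, and let $\Pi_d$ project onto the coordinates with $|S|=d$.

A *chain of width $M$* is a matrix $W=W_m$ defined by
$$
W_0=1,\qquad W_i=(W_{i-1}\otimes I_2)V_i,
$$
where each $V_i$ has at most $M$ columns and these are orthonormal. Then each $W_i$ has orthonormal columns. Only the $V_i$ are stored. We write $\operatorname{dist}(v,W)=\|v-WW^Tv\|$.

The vectors $F_{i,d}=W_i^T\Pi_dv(z_{\le i})$ can be computed in time polynomial in $m$ and $M$, by the recursion
$$
F_{i,d}=V_i^T\big(F_{i-1,d}\otimes(1,0)+F_{i-1,d-1}\otimes(0,z_i)\big). \tag{2}
$$

For a procedure with running time $e^{O(N)}$, *with high probability* means with failure probability at most $e^{-C'N}$. The constant $C'$ can be made as large as we wish by increasing the number of samples or trials.

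### A.1 Proof of Theorem 1

Fix a target $\mu$. We maintain a list of at most $2e^L$ points of $[-\frac13,\frac13]^m$, and a known radius $R$ such that some listed point is within $R$ of $\mu$. Initially the list is $\{0\}$ and $R=\sqrt m$. Each round has two steps.

**Improving the list.** Apply Lemma 3 to every listed point and add the outputs to the list. Do this $\lceil3/c_0\rceil$ times. The resulting list $\mathcal L$ has at most $e^{C_1L}$ points, for an absolute constant $C_1$.

Choose an absolute $C_2\ge C_0$ such that $2e^{C_1L-C_2^2L/2}\le\frac14$, and put $r=\max\{R/10,\,C_2\sqrt L\}$. With high probability, some $\nu^*\in\mathcal L$ is within $r$ of $\mu$.

**Pruning the list.** For $\nu\in\mathcal L$ define
$$
E_\nu=\big\{u:\ |\langle u-\nu,\nu'-\nu\rangle|\le2r\|\nu'-\nu\|\ \text{ for all }\nu'\in\mathcal L\big\}.
$$
If $\|\nu-\nu'\|>4r$, then $E_\nu$ and $E_{\nu'}$ are disjoint. Hoeffding's inequality gives $p_\mu(E_{\nu^*})\ge1-2|\mathcal L|e^{-r^2/2}\ge\frac34$. Since $\mu$ is a target, a call returns some $U\in E_{\nu^*}$ with probability at least
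$$
\mathbf 1_{E_{\nu^*}}^TK_0\mathbf 1_{E_{\nu^*}}\ge\tfrac9{16}e^{-L}.
$$

Make $e^{O(L)}$ fresh calls. Keep those $\nu$ for which at least a fraction $e^{-L}/2$ of the calls return $U\in E_\nu$. With high probability $\nu^*$ is kept. Among the kept points, take a maximal subset with pairwise distances greater than $4r$. By disjointness it has at most $2e^L$ points, and by maximality one of them is within $5r$ of $\mu$.

A round thus replaces $R$ by $\max\{R/2,\,5C_2\sqrt L\}$. After $\lceil\log_2m\rceil=O(L)$ rounds the radius is at most $5C_2\sqrt L$. Only $O(L)$ high-probability events were needed for the fixed target, so the total failure probability can be made at most $e^{-3L}$. ∎

### A.2 Proof of Theorem 2

Call a cell *heavy* if its weight is at least $w$. Put
$$
L_0=\lceil\log(nk/w)\rceil,\qquad\Lambda=L_0/\alpha^4,
$$
where $\alpha\le\frac13$ will be chosen as a function of $B$. Until it is chosen, the constants $C_B$ do not depend on it.

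Suppose first that $n\ge C_B\Lambda$, so that Lemma 1 applies. For each half of $[n]$ it gives an $(L,\zeta)$-source with $L\le C_BL_0$ and $\zeta=(k+1)e^{-\Lambda}$. Hence $\zeta\le e^{-1000L}$ whenever $\alpha$ is below a threshold depending only on $B$.

Apply Theorem 1 to both halves, with a union bound over one representative of each heavy cell. Divide the outputs by $\alpha$, clip their entries to $[e^{-1},e^{-b}]$, and concatenate the outputs for the two halves in all possible ways. We call the resulting vectors *references*. There are at most $4e^{2L}$ of them.

Except with probability $2e^{-2\Lambda}+2ke^{-3L}\le w$, every heavy cell has a reference $q^0$ such that
$$
\|q_\theta(1)-q^0\|^2\le R^2:=C_BL_0/\alpha^2\quad\text{for all }\theta\text{ in the cell}. \tag{3}
$$
Here (1) extends the bound from the representative to its cell.

If instead $n<C_B\Lambda$, we use one arbitrary reference in $[e^{-1},e^{-b}]^n$ and put $R^2=n$.

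Now fix $\alpha$. The map $q\mapsto B+\log(-\log q)$ recovers $\theta_i$ from $q_\theta(1)_i$ and is $C_B$-Lipschitz on $[e^{-1},e^{-b}]$. Applying it to the references gives the required list. ∎

### A.3 Proof of Theorem 3

Let $\eta=c_B\varepsilon^3/(nk)$ for a small $c_B>0$ chosen at the end. Put $w=\eta/k$, so that the cells that are not heavy have total weight at most $\eta$. Construct the references as in A.2. Below, "polynomial" means at most $e^{C_BL_0}$, which is at most $(nk/\varepsilon)^{C_B}$ for a larger $C_B$.

**Features for each reference.** Suppose $n\ge C_B\Lambda$. Let $\Gamma$ be the number given by Lemma 4 for $a=\alpha/4$ and the radius $R$ in (3). Put $N=\max\{L,7\log\Gamma\}$. Then
$$
N\le C_BL_0\,\alpha^{-2}\log(8/\alpha)\le C_BL_0\,\alpha^{-3},
\qquad\text{while}\qquad
\log(1/\zeta)\ge L_0(\alpha^{-4}-1).
$$
We can therefore fix $\alpha$, depending only on $B$, so that $\zeta\le e^{-1000N}$.

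For a reference $q^0$, apply Lemma 2 on each half $I$, with $s=\frac14$ and $\nu=\alpha q^0_I$. The Kronecker product $W$ of the two resulting chains is a chain on $[n]$ of polynomial width. Except with probability $\eta$, all these applications succeed. Then, for every heavy cell, its reference $q^0$ and every $\theta$ in the cell,
$$
\operatorname{dist}\big(v(a(q_\theta(1)-q^0)),W\big)\le2e^{-N}e^{R^2/2}\le\Gamma^{-5}.
$$

If $n<C_B\Lambda$, take $W$ to be the identity, and take $\Gamma$ from Lemma 4 with $R^2=n$. The width $2^n$ and the number $\Gamma$ are then polynomial.

Index the references by $r\in\mathcal R$. Let $\mathbb E_r$ denote expectation over clocks with the rates $-\log q^0_i$ of reference $r$, and let $P_r$ be the corresponding PL distribution. In both cases Lemma 4 gives feature maps $\phi_r$. For $\theta$ in a heavy cell with reference $r$, it gives a vector $c_\theta$ with
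$$
\mathbb E_r(g_\theta-c_\theta^T\phi_r)^2\le(4\eta)^2,\qquad\|c_\theta\|\le\Gamma^4.
$$
Here $g_\theta^2$ is the likelihood ratio of the clocks under $\theta$ to the clocks under $r$.

**Truncating the features.** Let $p=1+b/2$, and let $u_i\in[b,1/b]$ be the ratio of the true rate of item $i$ to its reference rate. Direct integration gives
$$
\mathbb E_rg_\theta^{2p}=\prod_i\frac{u_i^p}{1+p(u_i-1)}\le e^{C_BR^2}.
$$
For the inequality, the denominators are at least $b/2$, and each factor is a smooth function of $u_i$ with value $1$ and derivative $0$ at $u_i=1$.

By the inequalities of Hölder and Markov, there is a polynomial $H$ such that $\mathbb E_r[g_\theta^2\mathbf 1\{\|\phi_r\|^2>H\}]\le\eta^2$. Put $\bar\phi_r=\phi_r\mathbf 1\{\|\phi_r\|^2\le H\}$. The $L^2$ error of $c_\theta^T\bar\phi_r$ is at most $5\eta$. Since $\mathbb E_rg_\theta^2=1$,
$$
\mathbb E_r\big|g_\theta^2-(c_\theta^T\bar\phi_r)^2\big|\le5\eta(2+5\eta)\le15\eta. \tag{4}
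$$

**From clocks to rankings.** Given the ranking, the gaps between successive clock times are independent exponentials. The rate of each gap is the total rate of the items that remain. So under reference $r$, the conditional law of the clocks given $\sigma$ is that of an explicit function $T_r(\sigma,\omega)$, where $\omega$ is a vector of independent standard exponentials.

Draw $\omega_1,\dots,\omega_{N'}$ once, and define
$$
\Phi_r(\sigma)=\frac1{N'}\sum_{l=1}^{N'}(\bar\phi_r\bar\phi_r^T)\big(T_r(\sigma,\omega_l)\big),
\qquad
\pi=\frac1{|\mathcal R|}\sum_rP_r.
$$
Let $\mathcal A$ be the convex set of tuples $A=(A_r)$ with $A_r\succeq0$ and $\sum_r\operatorname{tr}A_r\le\Gamma^8$. For $A\in\mathcal A$ put
$$
f_A(\sigma)=\eta+\sum_r\frac{P_r(\sigma)}{\pi(\sigma)}\operatorname{tr}\big(A_r\Phi_r(\sigma)\big).
$$
This function can be evaluated in polynomial time. It takes values in $[\eta,H']$, where $H'=1+|\mathcal R|\Gamma^8H$.

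Let $A_r^*=\int c_\theta c_\theta^T\,dG(\theta)$, the integral being over the heavy cells assigned to $r$, and write $f^*=f_{A^*}$. Since $\mathrm{PL}(\theta)(\sigma)=P_r(\sigma)\,\mathbb E_r[g_\theta^2\mid\sigma]$, inequality (4) gives
$$
\|(\mathbb E_\omega f^*)\pi-P\|_1\le15\eta+\eta+\eta.
$$
The last two terms account for the remaining cells and for the additive constant in $f^*$.

For each $\sigma$, the value $f^*(\sigma)$ is an average of $N'$ independent terms in $[0,H']$. Hence $\mathbb E_\omega\mathbb E_\pi|f^*-\mathbb E_\omega f^*|\le H'/\sqrt{N'}$. Take $N'\ge(H'/\eta^2)^2$. By Markov's inequality, except with probability $\eta$,
$$
\|f^*\pi-P\|_1\le18\eta. \tag{5}
$$

**Fitting.** Consider the objective
$$
\Psi(A)=\mathbb E_P\log f_A-\mathbb E_\pi f_A.
$$
The set $\mathcal A$ has polynomial dimension and diameter. The functions $\log f_A(\sigma)$ and $f_A(\sigma)$ have polynomial bounds and polynomial Lipschitz constants in $A$. By Hoeffding's inequality on a net of $\mathcal A$, polynomially many fresh draws from $P$ and $\pi$ estimate $\Psi$ uniformly within $\eta$, except with probability $\eta$.

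The empirical objective is concave, so projected gradient ascent maximizes it within $\eta$ in polynomial time. The output $\hat A$ satisfies $\Psi(\hat A)\ge\Psi(A^*)-3\eta$. Write $f=f_{\hat A}$. Using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and then (5),
$$
\begin{aligned}
\mathbb E_\pi\big(\sqrt{f^*}-\sqrt f\big)^2
&\le\mathbb E_\pi\big[f^*\log(f^*/f)-f^*+f\big]\\
&\le\Psi(A^*)-\Psi(\hat A)+18\eta\log(H'/\eta)\\
&\le C_B\eta L_0.
\end{aligned}
$$
For small enough $c_B$, the last bound is at most $(\varepsilon/10)^2$, and $18\eta\le\varepsilon/6$. Cauchy–Schwarz gives $\mathbb E_\pi|f-f^*|\le\varepsilon/3$, so $\|f\pi-P\|_1\le\varepsilon/2$.

Return $\hat P=f\pi/\mathbb E_\pi f$. The normalizing constant is within $\varepsilon/2$ of one, so $\|\hat P-P\|_1\le\varepsilon$. To sample, draw $\sigma\sim\pi$ and accept it with probability $f(\sigma)/H'$. The total failure probability is at most $w+3\eta\le\varepsilon$. ∎

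### A.4 Proofs of Corollary 1 and Proposition 1

**Corollary 1.** The utility vectors lie in the $\ell_\infty$-ball of radius $B$ in a subspace of dimension at most $r$. By the usual volume argument, at most $(1+4Bn)^r$ balls of radius $1/(2n)$ cover this set. Apply Theorem 3 with that value of $k$. ∎

**Proposition 1.** Take $n=2m$. Encode $z\in\{\pm1\}^m$ as the ranking that lists the pairs $\{2i-1,2i\}$ in order of $i$, with $z_i$ deciding the order within pair $i$.

The distribution $D_S$ is a mixture of $2^{|S|}\le m$ components, each of which fixes $z_S$ and leaves the other coordinates uniform. For each component, give both items of pair $i$ the utility $-3mi$. If $i\in S$, add $m$ to the utility of the item that should come first.

Under PL, the orders within the pairs are independent, and every prescribed comparison fails with probability at most $e^{-m}$. So the encoded distribution is within $O(m^2e^{-m})$ of a member of $\mathcal M(3m^2,m)$. Polynomially many samples cannot distinguish the two.

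Run the supposed learner with $\varepsilon=0.01$. Its evaluator $\tilde P$ has $\ell_1$ error at most $0.03+o(1)$. Each $z$ at which the sign of $2^m\tilde P(z)-1$ differs from $\prod_{i\in S}z_i$ contributes at least $2^{-m-1}$ to this error. For large $m$, the sign is therefore correct for at least $90\%$ of all $z$.

Flipping coordinate $i$ of a uniform $z$ changes this sign with probability at least $0.8$ if $i\in S$, and at most $0.2$ otherwise. Estimating these probabilities recovers $S$. ∎

## B Proofs of auxiliary lemmas

**Lemma 1 (a paired source from rankings).** *Let $P\in\mathcal M(B,k)$, $0<w\le\frac12$ and $0<\alpha\le\frac13$. Put $L_0=\lceil\log(nk/w)\rceil$ and $\Lambda=L_0/\alpha^4$, and suppose $n\ge C_B\Lambda$. Let $I$ consist of the first $\lfloor n/2\rfloor$ items or of the remaining items.*

*There is a preprocessing step that takes time $e^{C_B\Lambda}$ and succeeds with probability at least $1-e^{-2\Lambda}$. After it, each fresh ranking provides, in time $e^{C_B\Lambda}$, one call to an $(L,\zeta)$-source on $\{\pm1\}^I$ with*
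$$
L_0\le L\le C_BL_0,\qquad\zeta=(k+1)e^{-\Lambda}.
$$
*The targets include $\alpha q_\theta(1)_I$ for every $\theta$ in every cell of weight at least $w$. The constants do not depend on $\alpha$.*

**Proof.** Choose two anchors outside $I$, and let $J$ be the set of all other items outside $I$. Then $|J|\ge n/3$. Let $t,t'$ be the times of the anchors, and call $\xi=(\theta,t,t')$ the *state*. For each item $i$ that is not an anchor, the ranking reveals
$$
Y_i=\mathbf 1\{T_i>t\},\qquad Z_i=\mathbf 1\{T_i>t'\}.
$$
Given the state, these pairs are independent, with means $q_\theta(t)_i$ and $q_\theta(t')_i$.

**Two views.** Fix $0<\beta\le\frac13$ and $2/n\le\kappa\le1$. We work on one of the sets $I,J$, and restrict vectors to it. Independently for each $i$, draw $(U_i,U_i')=(u,u')\in\{\pm1\}^2$ with probability
$$
\tfrac14\big[1+\beta Y_i(u+u')+\beta^2(Z_i+2\kappa)uu'\big]. \tag{6}
$$
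These four numbers are nonnegative and sum to one. Given the state, the law of $(U,U')$ is $K_\xi=\bigotimes_iK_{\xi,i}$, where
$$
K_{\xi,i}(u,u')=\tfrac14\big[(1+\mu_iu)(1+\mu_iu')+c_iuu'\big],
$$
$$
\mu=\beta q_\theta(t),\qquad c_i=\beta^2\big(q_\theta(t')_i-q_\theta(2t)_i+2\kappa\big).
$$
Call the state *calibrated* if $\|q_\theta(t')-q_\theta(2t)\|_\infty\le\kappa$. In that case $\beta^2\kappa\le c_i\le3\beta^2\kappa$, and so $K_\xi\succeq0$. We need two further facts about calibrated states.

First, the quadratic form of $K_{\xi,i}$ at the function $f_0+f_1u$ is $(f_0+f_1\mu_i)^2+c_if_1^2$. For any $\tilde\mu_i$, Cauchy–Schwarz gives
$$
(f_0+f_1\tilde\mu_i)^2\le\big[(f_0+f_1\mu_i)^2+c_if_1^2\big]\big[1+(\tilde\mu_i-\mu_i)^2/c_i\big].
$$
Tensor products preserve the order of positive semidefinite matrices. Hence $K_\xi\succeq\exp(-\|\tilde\mu-\mu\|^2/(\beta^2\kappa))\,p_{\tilde\mu}p_{\tilde\mu}^T$. By (1), if $\tilde\theta$ lies in the cell of $\theta$ and $|\tilde t-t|\le1/n$, then
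$$
K_\xi\succeq e^{-2}p_{\tilde\mu}p_{\tilde\mu}^T\qquad\text{for }\tilde\mu=\beta q_{\tilde\theta}(\tilde t). \tag{7}
$$

Second, choose a representative $\theta_j$ of each cell. The curve $t\mapsto q_{\theta_j}(t)$ is monotone in every coordinate. Its points with positive integer coordinate sum therefore form a $1$-net of it in $\ell_1$. Multiplying these points by $\beta$, we get at most $kn$ vectors $\nu$ such that every possible $\mu$ is within Euclidean distance $1$ of one of them. Let $D$ be the average of the matrices $D_\nu=\operatorname{diag}(p_\nu)$.

Put $\delta_i=(\mu_i-\nu_i)/\sqrt{1-\nu_i^2}$. Computing in the orthonormal basis $1,\ (u-\nu_i)/\sqrt{1-\nu_i^2}$ of each coordinate gives
$$
\|D_\nu^{-1/2}K_\xi D_\nu^{-1/2}\|_F^2
=\prod_i\Big[1+2\delta_i^2+\Big(\delta_i^2+\frac{c_i}{1-\nu_i^2}\Big)^2\Big]
\le e^{4\|\mu-\nu\|^2+3\|c\|^2}.
$$
Since $D\succeq D_\nu/(kn)$, it follows that
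$$
\|D^{-1/2}K_\xi D^{-1/2}\|_F\le kn\exp(2+14n\beta^4\kappa^2). \tag{8}
$$
By the triangle inequality, (8) also holds for any mixture of calibrated states with total mass at most one.

**A coarse list.** Apply (6) on $J$ with $\kappa=1$ and $\beta=(\Lambda/n)^{1/4}\le\frac13$. Every state is then calibrated.

Put $t_*=4/b$, and call a cell *visible* if its weight is at least $e^{-\Lambda}$. For a visible cell and $\tilde t\le t_*$, the probability that $\theta$ lies in the cell and $t\in[\tilde t,\tilde t+1/n]$ is at least $e^{-\Lambda}be^{-t_*-1}/n$. By (7) and (8), we have a $(\lceil C_B\Lambda\rceil,0)$-source whose targets include the corresponding vectors $\beta q_{\theta_j}(\tilde t)_J$.

Apply Theorem 1, with a union bound over the visible cells and over $\tilde t\in[0,t_*]\cap n^{-1}\mathbb Z$. Divide the outputs by $\beta$ and clip them to $[0,1]^J$. Except with probability $e^{-2\Lambda}$, this gives a list $\mathcal Q$ of size at most $e^{C_B\Lambda}$ such that
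$$
\min_{q\in\mathcal Q}\frac{\|q_\theta(t)_J-q\|^2}{|J|}\le\frac{C_B\Lambda}{\beta^2n}=C_B\sqrt{\Lambda/n} \tag{9}
$$
for all $\theta$ in visible cells and all $t\le t_*$. This completes the preprocessing.

**Testing the anchors.** For a fresh ranking, let $\bar Y,\bar Z$ be the averages of $Y_i,Z_i$ over $J$. For $q\in\mathcal Q$ put
$$
X(q)=\frac1{|J|}\sum_{i\in J}(Z_i-2q_iY_i+q_i^2).
$$
Its conditional mean is
$$
\mathbb E[X(q)\mid\xi]=\Delta+\frac{\|q_\theta(t)_J-q\|^2}{|J|},
\qquad
\Delta=\frac1{|J|}\sum_{i\in J}\big(e^{-\lambda_it'}-e^{-2\lambda_it}\big).
$$
Choose $\varrho=C_B\sqrt{\Lambda/n}$ to be at least $2/n$ and at least the bound in (9). By Hoeffding's inequality, we can also require the following. Given any state, except with probability $e^{-\Lambda}$, the statistics $\bar Y,\bar Z$ and all $X(q)$ are within $\varrho$ of their conditional means. Call such a draw *typical*. For a typical draw from a visible cell with $t\le t_*$,
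$$
\Big|\min_{q\in\mathcal Q}X(q)-\Delta\Big|\le2\varrho. \tag{10}
$$

Now put $\kappa=5\varrho e^{2t_*}/b$. The assumption $n\ge C_B\Lambda$ ensures that $\kappa\le1$ and $\varrho\le0.03$. *Accept* the ranking if
$$
\bar Y\ge0.05,\qquad\bar Z\ge0.05,\qquad\Big|\min_{q\in\mathcal Q}X(q)\Big|\le3\varrho.
$$

Suppose that a typical draw from a visible cell is accepted. Then $t,t'\le t_*$, because $e^{-4}+0.03<0.05$. By (10), $|\Delta|\le5\varrho$. All terms of $\Delta$ have the same sign, so the mean value theorem gives $|\Delta|\ge be^{-2t_*}|t'-2t|$. Hence $|t'-2t|\le\kappa$, and the state is calibrated by (1). The probability of accepting an uncalibrated state is thus at most $(k+1)e^{-\Lambda}$.

Conversely, suppose that the cell is visible and
$$
t\in[1,1+1/n],\qquad t'\in[2,2+1/n]. \tag{11}
$$
Then the state is calibrated and $|\Delta|\le2/n\le\varrho$. The conditional means of $\bar Y$ and $\bar Z$ exceed $0.1$. So every typical draw is accepted.

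**The source.** If the ranking is accepted, apply (6) on $I$ with $\beta=\alpha$ and the present $\kappa$. Otherwise return nothing. Given the state, the test depends only on the clocks in $J$, and the views depend only on the clocks in $I$ and on fresh randomness. Therefore
$$
K=\mathbb E\big[\mathbb P(\text{accept}\mid\xi)\,K_\xi\big].
$$
Let $K_0$ be the contribution of the calibrated states and $K_1$ the rest. We have shown that $K_1$ has mass at most $\zeta$. Since $n\alpha^4\kappa^2=C_B\alpha^4\Lambda=C_BL_0$, inequality (8) gives the required Frobenius bound.

A cell of weight at least $w$ is visible. The probability of drawing from it, satisfying (11) and accepting is at least $w/(C_Bn^2)$. By (7), the stated vectors are targets when $L$ is a large enough multiple of $L_0$. ∎

**Lemma 2 (compression).** *Consider an $(L,\zeta)$-source, and let $N\ge L$ satisfy $\zeta\le e^{-60N}$. Let $\nu\in[-\frac13,\frac13]^m$ and $0<s\le\frac14$. In time $e^{O(N)}$ one can compute a chain $W$ of width at most $2e^{40N}$ such that, with high probability,*
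$$
\operatorname{dist}\big(v(s(\mu-\nu)),W\big)\le e^{-N}
$$
*simultaneously for all targets $\mu$ with $s^2\|\mu-\nu\|^2\le N$.*

**Proof.** Let $M$ be an even integer in $[e^{40N},2e^{40N}]$, and put $H=Me^{10N}$.

**The construction.** Suppose $W_{i-1}$ is known, and put $\tilde W=W_{i-1}\otimes I_2$. If $\tilde W$ has at most $M$ columns, take $V_i=I$. Otherwise define
$$
F(u)=\tilde W^Tv\big(s(u-\nu)_{\le i}\big),\qquad\bar F=F\,\mathbf 1\{\|F\|^2\le H\},
$$
$$
Q_0=\sum_{u,u'}K_0(u,u')\bar F(u)\bar F(u')^T.
$$
Average $\bar F(U)\bar F(U')^T$ over $e^{O(N)}$ fresh calls, counting empty calls as zero, and symmetrize to obtain $\hat Q$. The contribution of $K_1$ to the mean has norm at most $\zeta H\le e^{-9N}/2$. By Hoeffding's inequality, with high probability,
$$
\|\hat Q-Q_0\|\le e^{-9N}. \tag{12}
$$
Let $V_i$ consist of the top $M$ eigenvectors of $\hat Q$. The rest of the proof uses only that (12) holds at every step.

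**Few eigenvalues are large.** Write $Q_0=A^T\mathcal KA$, where $\mathcal K=D^{-1/2}K_0D^{-1/2}$ and the rows of $A$ are $D_{uu}^{1/2}\bar F(u)^T$. Then $\|A\|_F^2\le H$ and $\|\mathcal K\|_F\le e^N$.

Let $z$ be a unit vector orthogonal to the top $M/2$ right singular vectors of $A$, and suppose that $Az$ is orthogonal to the top $M/2$ eigenvectors of $\mathcal K$. Then
$$
z^TQ_0z\le e^N\sqrt{2/M}\cdot\frac{2H}M\le3e^{-9N}.
$$
These are at most $M$ linear constraints on $z$, so the $(M+1)$st largest eigenvalue of $Q_0$ is at most $3e^{-9N}$. Using (12) twice, every unit vector $z$ orthogonal to the columns of $V_i$ satisfies $z^TQ_0z\le5e^{-9N}$.

**Every target is retained.** Let $x=s(\mu-\nu)$, where $\mu$ is a target and $\|x\|^2\le N$. Under $p_\mu$, the vector $(1,s(u_j-\nu_j))$ has mean $(1,x_j)$. Its second moment matrix is at most
$$
\begin{pmatrix}1&x_j\\x_j&1/9\end{pmatrix}\preceq(1+2x_j^2)I_2.
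$$
Taking tensor products,
$$
\mathbb E_\mu F=\tilde W^Tv(x_{\le i}),\qquad\mathbb E_\mu FF^T\preceq e^{2N}I.
$$
Since $F$ has at most $2M$ coordinates, $p_\mu(\|F\|^2>H)\le2e^{-8N}$. Cauchy–Schwarz in each direction then gives $\|\mathbb E_\mu(F-\bar F)\|\le\sqrt2e^{-3N}$.

Because $\mu$ is a target, $Q_0\succeq e^{-N}(\mathbb E_\mu\bar F)(\mathbb E_\mu\bar F)^T$. Combining this with the eigenvalue bound,
$$
\|(I-V_iV_i^T)\tilde W^Tv(x_{\le i})\|\le\sqrt5e^{-4N}+\sqrt2e^{-3N}\le2e^{-3N}.
$$
Let $\epsilon_i=\operatorname{dist}(v(x_{\le i}),W_i)$. By Pythagoras, $\epsilon_i^2\le(1+x_i^2)\epsilon_{i-1}^2+4e^{-6N}$. Since $m\le e^N$, we conclude that $\epsilon_m^2\le4me^Ne^{-6N}\le e^{-2N}$. ∎

**Lemma 3 (moving toward a target).** *There are absolute constants $C_0,c_0>0$ with the following property. Given an $(L,\zeta)$-source with $\zeta\le e^{-1000L}$ and a point $\nu\in[-\frac13,\frac13]^m$, one can compute in time $e^{O(L)}$ a list of points of that cube. For each target $\mu$ with $\|\mu-\nu\|\ge C_0\sqrt L$, the list contains with high probability a point $\nu'$ such that*
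$$
\|\mu-\nu'\|\le(1-c_0)\|\mu-\nu\|.
$$

**Proof.** Put $d=L$, $\tau=e^{400}$ and $C_0=16\tau$. We try every power of two $s\in[m^{-1/2},\frac14]$. For one of them, $x=s(\mu-\nu)$ satisfies
$$
4d\le\|x\|^2\le16d,\qquad\|x\|_\infty\le s\le1/(4\tau).
$$
Fix this $s$ and write $v=v(x)$. Lemma 2 with $N=16d$ gives a chain $W$ of width $M\le2e^{640d}$ such that $\operatorname{dist}(v,W)\le1$.

**A random step.** For $z\in\{\pm1\}^m$ let $h(z)=\|W^T\Pi_dv(z)\|^2$. Under the uniform distribution $p_0$, its mean is $\|\Pi_dW\|_F^2\le M$. So $g=(1+h)/\mathbb E_0(1+h)$ is a positive density with respect to $p_0$, and $g\ge h/(2M)$.

Let $a_i=a_i(z_{<i})$ be the conditional mean of the $i$th coordinate under this density, given the earlier coordinates. By the chain rule,
$$
g(z)=\prod_i(1+a_iz_i).
$$
The vector $a=a(z)$ can be computed in time polynomial in $m$ and $M$. Indeed, by (2), the stacked vector $(F_{i,0},\dots,F_{i,d})$ evolves by a linear map depending only on $z_i$. Propagating its second moment matrix computes every $\mathbb E_0[h\mid z_{\le i}]$, and these numbers determine the $a_i$.

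The algorithm draws $z$ uniformly and outputs $\nu+a(z)/(4\tau s)$, clipped to the cube. We show that one trial succeeds with probability $e^{-O(d)}$. Repeating it $e^{O(d)}$ times then proves the lemma.

**The density is often large in the direction of the target.** Put $y=\tau x$, so that $\|y\|_\infty\le\frac14$. Consider the polynomial
$$
f(z)=\langle WW^Tv,\Pi_dv(z)\rangle.
$$
It has degree at most $d$, and $f^2\le\|v\|^2h\le e^{16d}h$. Summing over ordered $d$-tuples of distinct indices gives
$$
\|\Pi_dv\|^2\ge\frac{(\|x\|^2-d\|x\|_\infty^2)^d}{d!}\ge3^d\ge9.
$$
Consequently, under $p_y$,
$$
\mathbb E_yf=\tau^d\langle WW^Tv,\Pi_dv\rangle\ge\tau^d\big(\|\Pi_dv\|^2-\|\Pi_dv\|\big)\ge\tau^d.
$$

We use the hypercontractive inequality in the following form [23, Theorem 10.21]. If independent bits take each value with probability at least $\frac13$, then every polynomial $f$ of degree at most $d$ satisfies $\mathbb Ef^4\le27^d(\mathbb Ef^2)^2$.

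By the Paley–Zygmund inequality, $f^2\ge\tau^{2d}/4$ with $p_y$-probability at least $\frac9{16}27^{-d}$. On that event,
$$
g(z)\ge\tau^{2d}e^{-656d}/16. \tag{13}
$$

**A large density forces progress.** For $|u|\le1$ we have $\sqrt{1+u}\le1+u/2-u^2/16$. Hence
$$
\mathbb E_y\big[\sqrt{1+a_iz_i}\mid z_{<i}\big]\le\exp(a_iy_i/2-a_i^2/16).
$$
Iterating this bound gives
$$
\mathbb E_y\Big[\sqrt{g}\,\exp\big(-\langle a,y\rangle/2+\|a\|^2/16\big)\Big]\le1.
$$
By Markov's inequality, the expression in brackets exceeds $4\cdot27^d$ with probability at most $\frac1427^{-d}$. Together with (13), this gives an event $E$ with $p_y(E)\ge\frac1427^{-d}$ on which
$$
\frac{\langle a,y\rangle}2-\frac{\|a\|^2}{16}\ge d\log\tau-328d-\log(16\cdot27^d)\ge d.
$$
On $E$ we therefore have
$$
\|y-a/4\|^2\le\|y\|^2-d\le\Big(1-\frac1{16\tau^2}\Big)\|y\|^2.
$$
Dividing by $(\tau s)^2$ gives the required progress, with $c_0=1/(32\tau^2)$. Clipping cannot increase the distance to $\mu$.

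Finally, Cauchy–Schwarz gives
$$
p_y(E)^2\le p_0(E)\prod_i(1+y_i^2)\le p_0(E)e^{16\tau^2d}.
$$
So a uniform $z$ lies in $E$ with probability at least $e^{-O(d)}$. ∎

**Lemma 4 (features for the likelihood).** *Let $0<a\le1$, $0<\eta\le\frac15$ and $R\ge1$. There is a number $\Gamma\ge\max\{e^{R^2},1/\eta\}$ with*
$$
\log\Gamma\le C_B\big(R^2+\log(1/\eta)\big)\log(2/a)
$$
*such that the following holds. Let $q^0\in[e^{-1},e^{-b}]^n$, and let $\mathbb E^0$ denote expectation over clocks with rates $\lambda_i^0=-\log q_i^0$. Let $g_\theta^2$ be the likelihood ratio of the clocks under $\theta$ to these clocks.*

*From $q^0$ and a chain $W$ of width $M$ one can construct a vector-valued function $\phi(T)$. Its dimension, its construction and evaluation times, and $\mathbb E^0\|\phi\|^2$ are polynomial in $n,M,\Gamma$. Suppose that $\theta\in\Theta_B$ and that $\delta=q_\theta(1)-q^0$ satisfies*
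$$
\|\delta\|\le R,\qquad\operatorname{dist}(v(a\delta),W)\le\Gamma^{-5}.
$$
*Then there is a vector $c_\theta$, continuous in $\theta$, with $\|c_\theta\|\le\Gamma^4$ and $\mathbb E^0(g_\theta-c_\theta^T\phi)^2\le(4\eta)^2$.*

**Proof.** Norms of functions are taken in $L^2(\mathbb E^0)$.

**A Laguerre expansion.** The Laguerre polynomials $\ell_j$ are orthonormal for $e^{-x}dx$ on $[0,\infty)$. For $|y|<1$ they satisfy
$$
\sum_{j\ge0}y^j\ell_j(x)=(1-y)^{-1}e^{-xy/(1-y)}.
$$
For a multi-index $\gamma$, put $\ell_\gamma(T)=\prod_i\ell_{\gamma_i}(\lambda_i^0T_i)$. With $y_i=(\lambda_i-\lambda_i^0)/(\lambda_i+\lambda_i^0)$, the generating function gives
$$
g_\theta=\prod_i\sqrt{\lambda_i/\lambda_i^0}\;e^{-(\lambda_i-\lambda_i^0)T_i/2}
=\chi\sum_\gamma y^\gamma\ell_\gamma,
\qquad\chi=\prod_i\sqrt{1-y_i^2}\le1.
$$
We have $|y_i|\le\rho:=(1-b)/(1+b)<1$ and $|y_i|\le C_B|\delta_i|$. Thus
$$
\sum_{|\gamma|>d}y^{2\gamma}\le\rho^d\prod_i(1-y_i^2/\rho)^{-1}\le\rho^de^{C_BR^2}.
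$$
For $d=\lceil C_B(R^2+\log(1/\eta))\rceil$, the truncation of $g_\theta$ to degree $d$ therefore has error at most $\eta$.

**Separating the linear part.** Put $\psi_i=-1/(2\lambda_i^0q_i^0)$, which is known to the learner. Define
$$
r_{i,1}=y_i-\psi_i\delta_i,\qquad r_{i,j}=y_i^j\quad(j\ge2).
$$
By Taylor's theorem, $|r_{i,j}|\le C_B\delta_i^2$ for all $j\ge1$. The factor of item $i$ in the expansion is
$$
\sum_{j\ge0}y_i^j\ell_j=1+\psi_i\delta_i\ell_1+\sum_{j\ge1}r_{i,j}\ell_j. \tag{14}
$$

For $|\gamma|\le d$ with support $S$, put $r_\gamma=\prod_{i\in S}r_{i,\gamma_i}$. Define a known linear map $\mathcal G_\gamma$ from $\mathbb R^{2^n}$ to functions by
$$
\mathcal G_\gamma e_A=\Big(\prod_{i\in A}\frac{\psi_i}a\Big)\ell_{\gamma+\mathbf 1_A}
\quad\text{if }A\cap S=\emptyset\text{ and }|A|+|\gamma|\le d,
$$
and $\mathcal G_\gamma e_A=0$ otherwise. Write $v=v(a\delta)$. Multiplying out (14) gives
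$$
\sum_{|\gamma|\le d}y^\gamma\ell_\gamma=\sum_{|\gamma|\le d}r_\gamma\,\mathcal G_\gamma v. \tag{15}
$$

Take $\Gamma=(C_B/a^2)^d$, with $C_B$ large enough that
$$
\max\{2^d,\ e^{R^2},\ 1/\eta,\ \|\mathcal G_\gamma\|\}\le\Gamma,\qquad|r_\gamma|\le\Gamma v_S^2.
$$
In particular $\|v\|^2\le\Gamma$. Each support belongs to at most $2^d$ multi-indices of degree at most $d$, so $\sum_\gamma|r_\gamma|\le\Gamma^3$.

**Only a few supports matter.** Let
$$
\mathcal S=\{S:\|W^Te_S\|\ge\Gamma^{-6}\}.
$$
The number $\|W_i^Te_{S\cap[i]}\|$ is nonincreasing in $i$, and its squares sum to at most $M$ over the subsets of $[i]$. We can therefore list $\mathcal S$ one coordinate at a time, keeping at most $M\Gamma^{12}$ prefixes at each step. For $S\notin\mathcal S$,
$$
|v_S|\le\Gamma^{-6}\|v\|+\operatorname{dist}(v,W)\le2\Gamma^{-5}.
$$

Drop from the right side of (15) the terms whose support is not in $\mathcal S$. Each basis function $\ell_{\gamma'}$ occurs in at most $2^d$ terms, since $A$ must be a subset of the support of $\gamma'$. By Cauchy–Schwarz, the dropped part has squared norm at most
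$$
2^d\sum_{\gamma\text{ dropped}}r_\gamma^2\|\mathcal G_\gamma v\|^2
\le\Gamma^7\sum_{S\notin\mathcal S}v_S^4
\le\Gamma^8\max_{S\notin\mathcal S}v_S^2
\le4\Gamma^{-2}.
$$
In the remaining terms, replace $v$ by $WW^Tv$. This changes the sum by at most $\Gamma^3\cdot\Gamma\cdot\Gamma^{-5}=\Gamma^{-1}$.

**The features.** Let the coordinates of $\phi$ be the functions $\mathcal G_\gamma W_{\cdot l}$. Here $|\gamma|\le d$, the support of $\gamma$ lies in $\mathcal S$, and $W_{\cdot l}$ is a column of $W$. There are at most $M^2\Gamma^{13}$ such functions, each of norm at most $\Gamma$.

Let $c_\theta$ have the coordinates $\chi r_\gamma(W^Tv)_l$. It is continuous in $\theta$ and has norm at most $\Gamma^4$. Adding the three errors,
$$
\|g_\theta-c_\theta^T\phi\|\le\eta+2\Gamma^{-1}+\Gamma^{-1}\le4\eta.
$$
Finally, with $z_i=(\psi_i/a)\,\ell_1(\lambda_i^0T_i)\mathbf 1\{i\notin S\}$,
$$
(\mathcal G_\gamma W_{\cdot l})(T)=\ell_\gamma(T)\sum_{j\le d-|\gamma|}\big(W^T\Pi_jv(z)\big)_l.
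$$
So (2) evaluates every feature in polynomial time. ∎
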